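\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sI}{\mathscr{I}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{An Elementary Proof of Density Criteria for Identifying Linear Time-Varying Systems on a Lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aubel and B\"olcskei found that $1/2$ is the critical Beurling density for stably identifying a linear time-varying system whose delay-Doppler shifts form an unknown subset of a lattice. We give a short, self-contained proof of their criteria. Interpolation theory in the Bargmann-Fock space is replaced by one application of the Cauchy-Pompeiu formula to a cut-off finite Blaschke product. The positive half of the original statement needs a correction. Below density $1/2$, a Gaussian probing signal has a stability constant that depends on the supports, and this constant is uniform over every class whose density, measured uniformly over the class, is below $1/2$. A single constant for all supports of density at most a given $\alpha>0$ exists if and only if the lattice itself has density below $1$. The negative half is proved as stated, and for all square-integrable probing signals.
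\end{abstract}

\section{Introduction}

The question of when one input-output pair determines a linear time-varying (LTV) system was raised by Kailath~\cite{Kailath} and Bello~\cite{Bello}. For a radar scene or a wireless channel made up of point scatterers, the response to a probing signal $x$ has the form
\begin{equation}
(\cH x)(t)=\sum_{(\tau,\nu)} a_{\tau,\nu}\,x(t-\tau)e^{-2\pi i\nu t},\qquad t\in\R,
\label{eq:system}
\end{equation}
and both the delay-Doppler pairs $(\tau,\nu)$ and their weights are to be recovered. Aubel and B\"olcskei~\cite[Thm.~1]{AB} considered pairs that lie on a known lattice $\Xi$ and form a set of upper Beurling density at most $\alpha$, where $\Xi$ has density $D(\Xi)\ge2\alpha$. Their theorem states that a Gaussian identifies such systems stably when $\alpha<1/2$, and that no probing signal does so when $\alpha>1/2$.

\textit{Contributions:} The hard part of this theorem is a lower Riesz bound for time-frequency shifts of a Gaussian along a set of density below $1$. We prove this bound directly (Proposition~\ref{prop:lower}). To isolate one weight, we cancel its neighbors within distance $R$ by a finite Blaschke product, which we cut off at the edge of the disk. At density $\beta$, the product attenuates the wanted weight by about $e^{-\beta\pi R^2/2}$. The cut-off lets the other weights leak in with a factor of about $e^{-\pi R^2/2}$. For $\beta<1$ and $R$ large, the wanted term dominates.

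The positive statement of~\cite{AB} has to be read with care. The definition of identifiability there asks for one stability constant for the whole class, whereas the proof produces a constant that depends on the two systems being compared. With one constant, the statement is false whenever $D(\Xi)\ge1$. We prove it with one constant in all remaining cases. On every lattice, we prove it with a constant depending only on the supports, which contains the estimate actually derived in~\cite{AB}, and with a uniform constant under a uniform density assumption. The negative statement is proved under both readings.

\textit{Relation to prior work:} Systems that may occupy a full rectangular lattice were treated by Kozek and Pfander~\cite{KP}. For unknown subsets, \cite{AB} quotes the density theorem for interpolation in the Bargmann-Fock space, due to Seip and Wallst\'en~\cite{Seip,SW}. Vla\v{c}i\'c, Aubel, and B\"olcskei~\cite{VAB} later introduced the class density used below and obtained uniform constants, again through Bargmann-Fock interpolation. Their results also cover supports off the lattice and $\ell^p$ norms, which we do not treat.

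We know of two standard proofs of the sufficiency part of the interpolation theorem. The one in~\cite{SW} reduces to a set uniformly close to a square lattice, establishes growth estimates for perturbed Weierstrass $\sigma$-products, and sums a Lagrange-type series. The one by Berndtsson and Ortega Cerd\`a~\cite{BO}, which is closest to ours, glues local interpolants with cut-off functions, builds a subharmonic weight that is singular on the set, and corrects the result by H\"ormander's $L^2$ existence theorem for $\bar\partial$. We share with it the use of cut-offs, and we count zeros as in Jensen's formula. However, we construct no interpolating function, infinite product, or singular weight, and we solve no $\bar\partial$-equation. Our argument deals with finitely many points, and the uniformity of the constant can be read off from its last line.

Two of the devices we use are standard: Lemma~\ref{lem:identity} is a simple weighted Cauchy formula of the kind studied in~\cite{BA}, and approximate peak functions are a familiar substitute for exact ones in interpolation problems. The new element is the way they combine in Proposition~\ref{prop:lower}. For the negative statement, \cite{AB} quotes the density theorem of Ramanathan and Steger~\cite{RS}. We include a short proof of it by the dimension count of Ahn, Clark, Nitzan, and Sullivan~\cite{ACNS}, which goes back to Nitzan and Olevskii~\cite{NO}, and claim no novelty there. The sign pattern used at $D(\Xi)=1$ is that of Perelomov's linear relation among coherent states~\cite{Perelomov}.

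\textit{Notation:} The norm and inner product of $L^2(\R)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, the latter linear in its first argument, and $\|\cdot\|_2$ is the $\ell^2$ norm. On $\C$, we write $\mathrm{d}w$ for area measure, $\Delta(v,r)$ for the open disk with center $v$ and radius $r$, and $\bar\partial=\partial/\partial\bar w$. The cardinality of $F$ is $\#F$.

\section{Problem formulation}

Fix a lattice $\Xi=A\Z^2$, with $A$ invertible, of density $D(\Xi)=1/|\det A|$. Let $\sH(\Xi)$ consist of the operators~\eqref{eq:system} with weights $a\in\ell^1(\Xi)$. These weights are exactly the complex measures on $\Xi$ used in~\cite{AB}. We put $\|\cH\|_{\sH}\triangleq\|a\|_2$ and write $\supp\cH$ for the set on which $a\neq0$.

\begin{defn}[Stable identifiability]
Let $\sI\subseteq\sH(\Xi)$ and $x\in L^2(\R)$, and consider the inequalities
\begin{equation}
C_1\|\cH-\cK\|_{\sH}\le\|\cH x-\cK x\|\le C_2\|\cH-\cK\|_{\sH},\qquad \cH,\cK\in\sI,
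\label{eq:ident}
\end{equation}
with $0<C_1\le C_2<\infty$. We call $\sI$ \emph{uniformly identifiable} by $x$ if \eqref{eq:ident} holds with fixed constants. We call it \emph{supportwise identifiable} by $x$ if \eqref{eq:ident} holds with constants that depend on $\cH,\cK$ only through their supports.
\end{defn}

The uniform notion is the one defined in~\cite{AB}. Probing signals there belong to the Feichtinger algebra, a subspace of $L^2(\R)$ that contains the Gaussians.

Fix $B>0$ and the unit-norm Gaussian $g(t)\triangleq\sqrt B\,e^{-\pi B^2t^2/2}$. We identify $\R^2$ with $\C$ through the area-preserving map $(\tau,\nu)\mapsto z=\tau B/\sqrt2-i\nu\sqrt2/B$, and set
\[
x_z(t)\triangleq e^{\pi i\tau\nu}\,x(t-\tau)e^{-2\pi i\nu t}.
\]
Absorbing the factors $e^{\pi i\tau\nu}$ into the weights, we have
\begin{equation}
\cH x-\cK x=\sum_{z\in\Lambda}c_zx_z,\qquad
\Lambda=\supp\cH\cup\supp\cK,\qquad
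\|c\|_2=\|\cH-\cK\|_{\sH}.
\label{eq:difference}
\end{equation}
With $s=tB/\sqrt2$, one has $g_z(t)=\sqrt B\exp(-\pi s^2+2\pi zs-\frac\pi2z^2-\frac\pi2|z|^2)$, and a Gaussian integral gives
\begin{equation}
G(z,w)\triangleq\langle g_z,g_w\rangle
=e^{\pi z\bar w-\pi|z|^2/2-\pi|w|^2/2}
=e^{\pi i\operatorname{Im}(z\bar w)}\,e^{-\pi|z-w|^2/2}.
\label{eq:gram}
\end{equation}
This settles the upper bound in~\eqref{eq:ident} for $x=g$.

\begin{prop}
\label{prop:upper}
For all $\cH,\cK\in\sH(\Xi)$, we have $\|\cH g-\cK g\|^2\le\|\cH-\cK\|_{\sH}^2\sum_{z\in\Xi}e^{-\pi|z|^2/2}$.
\end{prop}

\begin{proof}
By Schur's test, a symmetric matrix with nonnegative entries and row sums at most $S$ has norm at most $S$ on $\ell^2$. Apply this to $(|G(z,w)|)_{z,w\in\Xi}$.
\end{proof}

To discuss the lower bound, we call $C>0$ a \emph{lower Riesz bound} for $(x,\Lambda)$ if
\begin{equation}
C\|c\|_2\le\Big\|\sum_{z\in\Lambda}c_zx_z\Big\|
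\label{eq:riesz}
\end{equation}
for all $c\in\ell^1(\Lambda)$. Both sides are continuous on $\ell^1(\Lambda)$, so it suffices to check \eqref{eq:riesz} on a dense subset, such as the finitely supported sequences.

\section{Main result}

\begin{defn}[Upper Beurling density and class density, \cite{Landau,VAB}]
For $\Lambda\subseteq\C$, let $n(\Lambda,r)\triangleq\sup_{v\in\C}\#(\Lambda\cap\Delta(v,r))$. For $\Lambda\subseteq\Xi$ and $\sI\subseteq\sH(\Xi)$, set
\[
D^+(\Lambda)\triangleq\limsup_{r\to\infty}\frac{n(\Lambda,r)}{\pi r^2},
\qquad
\mathcal D^+(\sI)\triangleq\limsup_{r\to\infty}\,\sup_{\cH\in\sI}\frac{n(\supp\cH,r)}{\pi r^2}.
\]
\end{defn}

The value of $D^+$ is unchanged if disks are replaced by the dilates of any compact set of positive area whose boundary has measure zero~\cite{Landau}. It is therefore the density used in~\cite{AB}, whatever the value of $B$.

\begin{thm}[Density criteria]
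\label{thm:main}
Let $\alpha>0$ and $\sH_\alpha(\Xi)\triangleq\{\cH\in\sH(\Xi)\colon D^+(\supp\cH)\le\alpha\}$.
\begin{enumerate}[a)]
\item If $\alpha<1/2$, then $\sH_\alpha(\Xi)$ is supportwise identifiable by $g$. More generally, every $\sI\subseteq\sH(\Xi)$ with $\mathcal D^+(\sI)<1/2$ is uniformly identifiable by $g$.
\item If $\alpha>1/2$ and $D(\Xi)\ge2\alpha$, then $\sH_\alpha(\Xi)$ is neither supportwise nor uniformly identifiable by any $x\in L^2(\R)$.
\item The class $\sH_\alpha(\Xi)$ is uniformly identifiable by $g$ if and only if $D(\Xi)<1$.
\end{enumerate}
\end{thm}

Statements a) and b) are the two halves of~\cite[Thm.~1]{AB}, with the dependence of the constants made explicit. Statement c) shows that this dependence cannot be removed in general. The reason is that finite sets have density $0$, so that $\sH_\alpha(\Xi)$ contains systems filling arbitrarily large patches of $\Xi$. For instance, $\Xi=(\frac12\Z)^2$ and $\alpha=1/4$ meet the hypotheses of~\cite[Thm.~1a)]{AB}, but no single $C_1>0$ works.

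\section{Proof of Theorem~\ref{thm:main}}

\subsection{Preparatory material}

We use two textbook identities. The first is Plancherel's theorem for the short-time Fourier transform~\cite[Sec.~3.2]{Groechenig}:
\begin{equation}
\int_\C|\langle y,g_w\rangle|^2\dd w=\|y\|^2,\qquad y\in L^2(\R).
\label{eq:plancherel}
\end{equation}
The second is the Cauchy-Pompeiu formula~\cite[Thm.~1.2.1]{Hormander}:
\begin{equation}
\varphi(z)=\frac1\pi\int_\C\frac{\bar\partial\varphi(w)}{z-w}\dd w,\qquad\varphi\in C_c^1(\C),\ z\in\C.
\label{eq:pompeiu}
\end{equation}

\begin{lem}
\label{lem:identity}
For $u\in C_c^1(\C)$ and $z,\lambda\in\C$,
\begin{equation}
u(z)G(z,\lambda)=\int_\C G(z,w)G(w,\lambda)\left(u(w)+\frac{\bar\partial u(w)}{\pi(z-w)}\right)\mathrm{d}w.
\label{eq:identity}
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:gram}, $E(w)\triangleq G(z,w)G(w,\lambda)$ is a constant multiple of $e^{\pi(z-w)\bar w+\pi w\bar\lambda}$. Hence $\bar\partial E=\pi(z-w)E$. Also $E(z)=G(z,\lambda)$. Apply \eqref{eq:pompeiu} to $\varphi=uE$.
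\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}, Statement a)}

The following estimate is the core of the paper. It does not need a lattice.

\begin{prop}
\label{prop:lower}
Let $0<\beta<1$, $L\ge0$, and $0<\delta\le1$. Suppose that distinct points of $\Lambda\subseteq\C$ are at least $\delta$ apart, and that
\begin{equation}
n(\Lambda,r)\le\beta\pi r^2+L\qquad\text{for all }r>0.
\label{eq:count}
\end{equation}
Then $(g,\Lambda)$ has a lower Riesz bound that depends only on $\beta$, $L$, and $\delta$.
\end{prop}

\begin{proof}
The hypotheses pass to subsets, so we may take $\Lambda$ finite. Let $y=\sum_{z\in\Lambda}c_zg_z$. For a radius $R\ge2$, to be chosen at the end, put
\[
N\triangleq\beta\pi R^2+L,\qquad
m\triangleq(\delta/R)^Le^{-\beta\pi R^2/2},\qquad
\varepsilon\triangleq e^{-\pi(R-1)^2/2}.
\]
Take a smooth $\chi\colon\C\to[0,1]$ with compact support in $\Delta(0,R)$, equal to $1$ on $\Delta(0,R-1)$, and with $|\bar\partial\chi|=|\nabla\chi|/2\le1$.

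\emph{Step 1: Cancel the neighbors.} Fix $\lambda\in\Lambda$, let $Z\triangleq\{z-\lambda\colon z\in\Lambda,\ 0<|z-\lambda|<R\}$, and define $u\in C_c^1(\C)$ by
\[
u(\lambda+w)\triangleq\chi(w)\prod_{\zeta\in Z}\frac{R(\zeta-w)}{R^2-\bar\zeta w},\qquad|w|<R,
\]
and $u=0$ outside $\Delta(\lambda,R)$. Then $u$ vanishes on $\Lambda\setminus\{\lambda\}$. Each factor of the product is holomorphic and of modulus at most $1$ on $\Delta(0,R)$. Thus $|u|\le1$, $|\bar\partial u|\le1$, and $\bar\partial u=0$ on $\Delta(\lambda,R-1)$, so that \eqref{eq:gram} gives
\begin{equation}
|G(w,\lambda)\,\bar\partial u(w)|\le\varepsilon,\qquad w\in\C.
\label{eq:leak}
\end{equation}
Moreover $|u(\lambda)|\ge m$, because by \eqref{eq:count}
\[
\log\frac1{|u(\lambda)|}=\sum_{\zeta\in Z}\log\frac R{|\zeta|}
=\int_\delta^R\#(Z\cap\Delta(0,r))\,\frac{\mathrm{d}r}r
\le\frac{\beta\pi R^2}2+L\log\frac R\delta.
\]

\emph{Step 2: Read off one weight.} Multiply \eqref{eq:identity} by $c_z$ and sum over $z\in\Lambda$. Only $z=\lambda$ contributes on the left, so
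\[
u(\lambda)c_\lambda=\int_{\Delta(\lambda,R)}\langle y,g_w\rangle\,G(w,\lambda)u(w)\dd w
+\sum_{z\in\Lambda}c_z\int_{\Delta(\lambda,R)}\frac{G(z,w)}{\pi(z-w)}\,G(w,\lambda)\bar\partial u(w)\dd w.
\]
Bound the first integral by Cauchy-Schwarz, using $\int_\C|G(w,\lambda)|^2\dd w=1$, and the others by \eqref{eq:leak}. With $\kappa(w)\triangleq e^{-\pi|w|^2/2}/(\pi|w|)$, this yields
\begin{equation}
m|c_\lambda|\le b_\lambda+\varepsilon\sum_{z\in\Lambda}M_{\lambda z}|c_z|,
\label{eq:local}
\end{equation}
where
\[
b_\lambda\triangleq\Big(\int_{\Delta(\lambda,R)}|\langle y,g_w\rangle|^2\dd w\Big)^{1/2},
\qquad
M_{\lambda z}\triangleq\int_{\Delta(\lambda,R)}\kappa(w-z)\dd w.
\]

\emph{Step 3: Sum over $\lambda$.} By \eqref{eq:count}, no point of $\C$ lies in more than $N$ of the disks $\Delta(\lambda,R)$. Together with \eqref{eq:plancherel}, this gives
\[
\|b\|_2^2\le N\|y\|^2
\qquad\text{and}\qquad
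\sum_{\lambda\in\Lambda}M_{\lambda z}\le N\int_\C\kappa(w)\dd w=\sqrt2\,N.
\]
The substitution $w\mapsto\lambda+z-w$ shows that $M$ is symmetric, so its norm is at most $\sqrt2\,N$ by Schur's test. Taking $\ell^2$ norms in \eqref{eq:local}, we obtain
\[
\big(m-\sqrt2\,N\varepsilon\big)\|c\|_2\le\sqrt N\,\|y\|.
\]
Finally, $\log\frac m{N\varepsilon}=(1-\beta)\pi R^2/2-O(R)\to\infty$ as $R\to\infty$. The factor on the left is therefore positive for some $R$ depending only on $\beta$, $L$, and $\delta$.
\end{proof}

Now let $\mathcal D^+(\sI)<1/2$. Choose $\beta\in(0,1)$ and $r_0>0$ such that $n(\supp\cH,r)\le\beta\pi r^2/2$ for all $r\ge r_0$ and $\cH\in\sI$. The union of any two such supports satisfies \eqref{eq:count} with $L=n(\Xi,r_0)$, and it inherits the separation of $\Xi$. By \eqref{eq:difference}, Propositions~\ref{prop:upper} and~\ref{prop:lower} give \eqref{eq:ident} for $x=g$, with the same constants throughout $\sI$.

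For the supportwise claim, let $\Lambda_1,\Lambda_2\subseteq\Xi$ have upper density at most $\alpha<1/2$. The operators whose support is $\Lambda_1$ or $\Lambda_2$ form a class $\sI$ with $\mathcal D^+(\sI)\le\alpha$, to which the preceding paragraph applies. \qed

\subsection{Proof of Theorem~\ref{thm:main}, Statement b)}

We first prove the density bound of~\cite{RS} by the method of~\cite{NO,ACNS}.

\begin{prop}
\label{prop:necessary}
Let $x\in L^2(\R)$ and $\Lambda\subseteq\Xi$. If $(x,\Lambda)$ has a lower Riesz bound $C$, then $D^+(\Lambda)\le1$.
\end{prop}

\begin{proof}
Given $0<\eta<1$, use \eqref{eq:plancherel} to choose $\rho>0$ with $\int_{|w|\ge\rho}|\langle x,g_w\rangle|^2\dd w\le\eta C^2$. Let $F=\Lambda\cap\Delta(v,r)$, and let $P$ be the orthogonal projection onto the span of $\{x_z\}_{z\in F}$. This span has dimension $\#F$ by \eqref{eq:riesz}. Summing \eqref{eq:plancherel} over an orthonormal basis of it gives
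\begin{equation}
\#F=\int_\C\|Pg_w\|^2\dd w.
\label{eq:dimension}
\end{equation}
Write $Pg_w=\sum_{z\in F}c_zx_z$. Then $\|Pg_w\|^2=\sum_{z\in F}c_z\langle x_z,g_w\rangle$ and $\|c\|_2\le C^{-1}\|Pg_w\|$, so Cauchy-Schwarz yields
\[
\|Pg_w\|^2\le C^{-2}\sum_{z\in F}|\langle x_z,g_w\rangle|^2=C^{-2}\sum_{z\in F}|\langle x,g_{w-z}\rangle|^2.
\]
In \eqref{eq:dimension}, use this bound outside $\Delta(v,r+\rho)$ and the bound $\|Pg_w\|\le1$ inside. The result is $\#F\le\pi(r+\rho)^2+\eta\,\#F$. As $v$ and $r$ are arbitrary, $D^+(\Lambda)\le1/(1-\eta)$. Let $\eta\to0$.
\end{proof}

Let $\alpha>1/2$ and $d\triangleq D(\Xi)\ge2\alpha$. Pick positive integers $p,q$ with $1/2<pd/q\le\alpha$. Then $2p\le q$, so the subsets
\[
\Lambda_1\triangleq A\big((q\Z+\{1,\dots,p\})\times\Z\big),\qquad
\Lambda_2\triangleq A\big((q\Z+\{p+1,\dots,2p\})\times\Z\big)
\]
of $\Xi$ are disjoint. Each consists of $p$ cosets of a lattice of density $d/q$. Hence each has density $pd/q\le\alpha$, and their union $\Lambda$ has density $2pd/q>1$.

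Suppose that $\sH_\alpha(\Xi)$ is supportwise identifiable by $x\in L^2(\R)$. Applying \eqref{eq:ident} to all pairs with $\supp\cH=\Lambda_1$ and $\supp\cK=\Lambda_2$ gives \eqref{eq:riesz}, with one constant, for all $c\in\ell^1(\Lambda)$ without zero entries. These sequences are dense in $\ell^1(\Lambda)$, so Proposition~\ref{prop:necessary} gives $D^+(\Lambda)\le1$, a contradiction. Uniform identifiability is a stronger property and thus fails too. \qed

\subsection{Proof of Theorem~\ref{thm:main}, Statement c)}

If $D(\Xi)<1$, then $\Xi$ itself satisfies \eqref{eq:count} for some $\beta<1$ and some $L$. By Propositions~\ref{prop:upper} and~\ref{prop:lower}, all of $\sH(\Xi)$ is uniformly identifiable by $g$.

Conversely, suppose that $\sH_\alpha(\Xi)$ is uniformly identifiable by $g$. This class contains $0$ and every operator of finite support, so $(g,\Xi)$ has a lower Riesz bound. Proposition~\ref{prop:necessary} gives $D(\Xi)\le1$.

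It remains to exclude $D(\Xi)=1$. In that case $\Xi=\omega_1\Z+\omega_2\Z$ with $|\operatorname{Im}(\omega_1\bar\omega_2)|=1$. Put $\sigma(j\omega_1+l\omega_2)\triangleq(-1)^{j+l+jl}$, which equals $1$ on $2\Xi$ and $-1$ on the rest of $\Xi$. By \eqref{eq:gram},
\[
\sigma(z)\sigma(w)G(z,w)=\sigma(z-w)e^{-\pi|z-w|^2/2},\qquad z,w\in\Xi.
\]
Let $F_J\triangleq\{j\omega_1+l\omega_2\colon1\le j,l\le J\}$ and $\theta(t)\triangleq\sum_{z\in\Xi}e^{-\pi t|z|^2}$. By dominated convergence,
\[
\lim_{J\to\infty}\frac1{\#F_J}\Big\|\sum_{z\in F_J}\sigma(z)g_z\Big\|^2
=\sum_{z\in\Xi}\sigma(z)e^{-\pi|z|^2/2}=2\theta(2)-\theta(1/2).
\]
The dual lattice of $\Xi$ is $i\Xi$, so Poisson summation gives $\theta(t)=t^{-1}\theta(1/t)$. The limit is therefore $0$, which contradicts the lower Riesz bound. \qed

\end{document}
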